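\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title{Quantum R\'enyi Divergence and Guessing Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Erven and Harremo\"es identified R\'enyi divergence of order
$1/(1+\rho)$ as the exponential decay rate of the $\rho$-th guessing moment
of one probability measure relative to another. The same problem can be
posed for quantum states, where a measurement has to be chosen as well.

We show that their one-shot bound holds, with a loss of at most half a nat,
for all normal states on a semifinite von Neumann algebra and all $\rho>-1$.
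For $n$ copies of two distinct positive definite density matrices we then
determine the optimal guessing moment up to a constant factor. The exponent
contains a term $\kappa\log n$, with $\kappa=1/2$ if the matrices commute.
If they do not, $\kappa$ is $0$ for $\rho<1$, $1$ for $\rho=1$, and
$(\rho-1)/(2\rho)$ for $\rho>1$.
\end{abstract}

\sloppy

\section{Introduction}

Guessing gives R\'enyi's information measures one of their most direct
interpretations. Arikan \cite{Arikan} found the link with R\'enyi entropy,
and his bounds for discrete sources were sharpened by Sason and Verd\'u
\cite{SV}. Van Erven and Harremo\"es \cite{EH} replaced the counting of
guesses by a probability measure $Q$ on a general space. For the function
$r_n$ that ranks $n$ observations by their likelihood ratio, and for
$\alpha=1/(1+\rho)>0$, they proved that
$-\log\|r_n\|_\rho\geq nD_\alpha(P\|Q)$ and stated that
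\begin{equation}
\lim_{n\to\infty}-\frac1n\log\|r_n\|_\rho=D_\alpha(P\|Q).
\label{eq:old}
\end{equation}

We extend this result to quantum states and study the remainder $G_n$, the
amount by which the best guessing exponent on $n$ copies exceeds $nD_\alpha$.
On any semifinite von Neumann algebra we prove that
\[
-\tfrac12\leq G_n\leq\log n+O(1),
\]
provided that $D_\alpha$ is finite and, if $\rho<0$, that a divergence of
some higher order is finite too. For positive definite matrices we find
$G_n$ up to a bounded term. Both ends of the range then occur for every
noncommuting pair: the lower end for $\rho<1$ and the upper end for $\rho=1$.

Sections~\ref{sec:div} and~\ref{sec:guess} introduce R\'enyi divergence and
guessing functions for quantum states, and Section~\ref{sec:oneshot} proves
the general bounds. Section~\ref{sec:comm} treats probability measures, where
\eqref{eq:old} turns out to need an extra condition for $\rho<0$.
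Sections~\ref{sec:noncomm} and~\ref{sec:first} treat noncommuting matrices
and lead to the expansion in Theorem~\ref{thm:main}.

\section{R\'enyi Divergence of Quantum States\label{sec:div}}

Let $\mathcal M$ be a von Neumann algebra with a faithful normal semifinite
trace $\Tr$, and let $P$ and $Q$ be normal states with densities $p$ and $q$.
The setting of \cite{EH} is $\mathcal M=L^\infty(\mu)$ with the integral as
trace. The other main example is the algebra of bounded operators on a
Hilbert space. We write $P^n$ for a product state, $p_n=p^{\otimes n}$ for
its density, and $\one\{\cdot\}$ for spectral projections. Logarithms are
natural, and throughout
\[
\rho>-1,\qquad\alpha=1/(1+\rho).
\]
The letters $c,C$ denote positive constants that may change from line to
line. They may depend on $P,Q,\rho$, but not on $n$ or on the measurement.

For $1/2\leq\alpha<1$ put $A=q^{\rho/2}pq^{\rho/2}$. For $\alpha>1$ let $A$
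be the positive element of $L^\alpha(\mathcal M)$, supported within the
support of $q$, for which $p=q^{|\rho|/2}Aq^{|\rho|/2}$. The
\emph{sandwiched R\'enyi divergence} \cite{ML,WWY,BST,Jencova} is
\[
D_\alpha(P\|Q)=\frac{\log Z}{\alpha-1},\qquad Z=\Tr A^\alpha,
\]
and it is infinite if no such $A$ exists. We let $D_1$ be the relative
entropy \cite{OP}, and for $\alpha<1/2$ we define
\begin{equation}
D_\alpha(P\|Q)=\rho^{-1}D_{1-\alpha}(Q\|P).
\label{eq:skew}
\end{equation}
For probability measures these are the usual R\'enyi divergences. They are
additive and do not increase under measurements. For $\alpha\geq1$ they are
lower semicontinuous in norm, and finite if $P$ is dominated by a multiple of
$Q$ \cite{BST,Jencova,OP}. We abbreviate $D_\alpha(P\|Q)$ to $D_\alpha$.

A \emph{measurement} is a normalized positive operator valued measure with
values in $\mathcal M$. For a nonnegative outcome $g$ put
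$\|g\|_\rho=(E_Pg^\rho)^{1/\rho}$ and $\|g\|_0=\exp E_P\log g$. If an outcome
$f\geq0$ has $E_Qf\leq1$, then
\begin{equation}
\|1/f\|_\rho\geq e^{-D_\alpha}.
\label{eq:holder}
\end{equation}
For probability measures this is H\"older's inequality, or Jensen's if
$\rho=0$. The general case follows by data processing.

Suppose that $\rho\leq1$ and $D_\alpha<\infty$. The \emph{tilted density} is
$\tau=A^\alpha/Z$, with $\tau=p$ if $\rho=0$. Whenever
$\Pi=\one\{s<q\leq t\}$ with $0<s<t<\infty$, we have
\begin{equation}
\Pi p\Pi=e^{-\rho D_\alpha}\,\Pi q^{-\rho/2}\tau^{1+\rho}q^{-\rho/2}\Pi.
\label{eq:tilt}
\end{equation}
Following Nussbaum and Szko\l a \cite{NS}, define positive random variables
$X,Y$ by
\[
\Pr(X\in B,Y\in B')=\Tr\bigl[\one_B(q)\,\tau\one_{B'}(\tau)\bigr],
\]
and put $R=X/Y$. If $\rho=0$, then $D_1=-E\log R$. For $n$ copies, $\log R$
is a sum of $n$ i.i.d.\ terms. Any sum $S_n$ of $n$ nondegenerate i.i.d.\
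real variables satisfies the concentration bound \cite[Ch.~III]{Petrov}
\begin{equation}
\sup_x\Pr(x\leq S_n\leq x+1)\leq C/\sqrt n.
\label{eq:conc}
\end{equation}

\section{Guessing Functions and Duality\label{sec:guess}}

\begin{definition}
A \emph{guessing function} for $(P,Q)$ is a measurement with outcome
$g\in[0,1]$ such that $Q(g\leq t)\leq t$ for all $t\geq0$. We put
\[
\Gamma_\rho(P\|Q)=\sup_g\,\bigl(-\log\|g\|_\rho\bigr)
\]
and, if $D_\alpha<\infty$, $G_n=\Gamma_\rho(P^n\|Q^n)-nD_\alpha$.
\end{definition}

In statistical terms, $g$ is a $p$-value for the hypothesis $Q$. Under $Q$ it
is stochastically larger than a uniform variable $U$ on $[0,1]$. Outcomes
above $1$ are harmless, since they can be replaced by $1$.

For probability measures these are the guessing functions of \cite{EH}, with
randomization allowed. An example is the \emph{ranking function}
$r(x)=Q(\ell\geq\ell(x))$, where $\ell=\mathrm dP/\mathrm dQ$. The following
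estimate is standard; compare \cite[Lemma~47]{PPV}.

\begin{lemma}\label{lem:rank}
Let $P,Q$ be mutually absolutely continuous probability measures, and let
$\mu$ be the image of $\ell^\alpha\dd Q$ under $\alpha\log\ell$. If
$\mu[x,x+1]\leq\delta$ for all $x$, then $r\leq2\delta\ell^{-\alpha}$.
\end{lemma}

\begin{IEEEproof}
At a point with $\alpha\log\ell=v$ we have
$r=\int_{[v,\infty)}e^{-x}\dd\mu(x)\leq\delta\sum_{j\geq0}e^{-v-j}$.
\end{IEEEproof}

Exchanging the axes of the Lorenz diagram of a measurement exchanges the
roles of $P$ and $Q$. This will reduce orders $\rho>1$ to orders below $1$.

\begin{lemma}\label{lem:dual}
Let $\rho>0$. For a guessing function $u$ for the reversed pair $(Q,P)$, put
$b_u(t)=t^{1/\rho}Q(u\geq t)$. Then
\[
\inf_gE_Pg^\rho=\inf_u\int_0^1b_u(t)^\rho\,\frac{\mathrm dt}t.
\]
\end{lemma}

\begin{IEEEproof}
The integral equals $\int_0^1\varphi(t)^\rho\dd t$, where
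$\varphi(t)=Q(u\geq t)$. Given $u$, the outcome $g=\varphi(u)$ is a guessing
function for $(P,Q)$. As $\varphi$ is nonincreasing and $u$ is stochastically
larger than $U$ under $P$, we get $E_Pg^\rho\leq E\varphi(U)^\rho$.

Given $g$, put $\psi(y)=P(g\geq y)$ and $u=\psi(g)$, which is a guessing
function for $(Q,P)$. Let $\gamma(t)=\sup\{y\in[0,1]:\psi(y)\geq t\}$. Then
$\varphi(t)\leq Q(g\leq\gamma(t))\leq\gamma(t)$, and $\gamma(U)$ has the law
of $g$ under $P$.
\end{IEEEproof}

\section{A Dimension-Free Bound\label{sec:oneshot}}

For matrices, $D_\alpha$ is attained asymptotically by measurements
\cite{HP,MO,HT}, so the first-order rate of $\Gamma_\rho$ can be obtained
from classical bounds. The pinching argument behind this loses a term that
depends on the spectrum and is of order $\log n$ on $n$ copies. Bounds of
Arikan's type for a different problem, guessing with quantum side
information, are given in terms of measured entropies in \cite{HKDW}.

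Our construction builds on Li's test \cite{Li}, which projects onto the span
of spectrally truncated eigenvectors. Pautrat and Wang \cite{PW} expressed it
through range projections in von Neumann algebras, and Cheng and Liu
\cite{CL} give further dimension-free testing bounds. A test serves one
threshold, whereas a guessing function must serve all thresholds with a
single measurement. We achieve this by taking range projections separately in
each spectral window of $q$. Starting from $\tau$ instead of $p$ produces the
sandwiched divergence.

\begin{lemma}\label{lem:construct}
If $-1<\rho\leq1$ and $D_\alpha<\infty$, there is a guessing function with
$\|g\|_\rho\leq e^{1/2-D_\alpha}$ and
\begin{equation}
P(g\geq t)\leq e^{-\rho D_\alpha}E\bigl[R^{-\rho};\,4R\geq t\bigr]
\quad(t>0).
\label{eq:tail}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For an integer $N$ put $h=2/N$ and $\lambda=1/(N(1-e^{-h}))$. As
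$N\to\infty$ we have $\lambda\to1/2$. Since $(e^2-1)/4<e^{1/2}$, we can fix
$N$ so that
\[
\lambda^2(e^2-1)\leq e^{1/2},\qquad\lambda e^2\leq4.
\]
For $k\in\mathbb Z$ let $I_k=(e^{kh-2},e^{kh}]$, $\Pi_k=\one_{I_k}(q)$ and
$B_k=\Pi_kq^{-\rho/2}$. The operator $B_k$ is bounded and positive. For
$y\geq0$ let $e_k(y)\leq\Pi_k$ be the range projection of
$B_k\one\{\tau>y\}$. The left and right supports of an operator have the same
trace, so
\[
\Tr e_k(y)\leq\Tr\one\{\tau>y\}.
\]
The family $e_k(y)$ is decreasing and right continuous. It therefore defines
a projective measurement within $\Pi_k$, with outcome $Y_k\in[0,\infty]$,
for which $e_k(y)$ is the event $Y_k>y$.

Choose a residue class modulo $N$ uniformly at random. The $\Pi_k$ in this
class, together with the kernel projection of $q$, form a projective
measurement. On the kernel, output $g=0$. On $\Pi_k$, measure $Y_k$ and
output $g=\lambda e^{kh}/Y_k$. With $y_k=\lambda e^{kh}/t$, summing a
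geometric series gives
\begin{align*}
Q(g<t)&=\frac1N\sum_k\Tr q\,e_k(y_k)\\
&\leq\frac1N\Tr\sum_ke^{kh}\one\{\lambda e^{kh}<t\tau\}\leq t\Tr\tau=t.
\end{align*}
Hence $g$, truncated at $1$, is a guessing function.

The projection $f_k=\Pi_k-e_k(y_k)$ annihilates $B_k\one\{\tau>y_k\}$. By
\eqref{eq:tilt},
\begin{align*}
e^{\rho D_\alpha}\Tr pf_k
&=\Tr f_kB_k\tau^{1+\rho}\one\{\tau\leq y_k\}B_kf_k\\
&\leq\Tr B_k\tau^{1+\rho}\one\{\tau\leq y_k\}B_k\\
&=E\bigl[R^{-\rho};\,X\in I_k,\ Y\leq y_k\bigr].
\end{align*}
Exactly $N$ windows contain $X$, and the $j$-th smallest of their right
endpoints is at most $Xe^{jh}$. Let $V$ be independent of $R$ and uniform on
$\{\lambda e^{jh}:1\leq j\leq N\}$. Since
$P(g\geq t)=N^{-1}\sum_k\Tr pf_k$, we obtain
\[
P(g\geq t)\leq e^{-\rho D_\alpha}E\bigl[R^{-\rho};\,VR\geq t\bigr].
\]
As $V\leq4$, this proves \eqref{eq:tail}.

By \eqref{eq:tilt}, weighting the law of $R$ by
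$e^{-\rho D_\alpha}R^{-\rho}$ gives a measure of mass $\Tr p\one\{q>0\}$.
This mass is $1$ if $\rho\leq0$. Put any missing mass at $0$, and let
$\tilde R$ have the resulting law, independently of $V$. Then
$\|\tilde R\|_\rho=e^{-D_\alpha}$, and $g$ is stochastically smaller than
$V\tilde R$ under $P$. Finally,
$\|V\|_\rho\leq EV=\lambda^2(e^2-1)\leq e^{1/2}$.
\end{IEEEproof}

\begin{theorem}\label{thm:oneshot}
For all normal states $P,Q$ on a semifinite von Neumann algebra and all
$\rho>-1$,
\[
\Gamma_\rho(P\|Q)\geq D_\alpha(P\|Q)-\tfrac12.
\]
\end{theorem}

\begin{IEEEproof}
First let $D_\alpha<\infty$. Lemma~\ref{lem:construct} covers $\rho\leq1$.
For $\rho>1$ apply it to $(Q,P)$ with order $1/\rho$, and call the resulting
guessing function $u$. The function
\[
m(t)=E_Q\min\{u,t\}^{1/\rho}=\frac1\rho\int_0^tb_u(s)\frac{\mathrm ds}s
\]
satisfies $b_u\leq m$. Therefore, by \eqref{eq:skew},
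\[
\int_0^1b_u^\rho\,\frac{\mathrm dt}t\leq\int_0^1\rho m^{\rho-1}m'\dd t
=m(1)^\rho\leq e^{1/2-\rho D_\alpha},
\]
and Lemma~\ref{lem:dual} gives the claim.

Now let $D_\alpha=\infty$. If $\alpha<1$, the states have orthogonal
supports, and we can make $g=0$ almost surely under $P$. If $\alpha\geq1$,
put $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P$. A guessing function for
$(P,Q_\varepsilon)$, divided by $1-\varepsilon$, is one for $(P,Q)$. So
$\Gamma_\rho(P\|Q)\geq D_\alpha(P\|Q_\varepsilon)-\frac12+\log(1-\varepsilon)$,
which tends to infinity as $\varepsilon\downarrow0$ by lower semicontinuity.
\end{IEEEproof}

In the other direction, the harmonic sum argument of \cite{Arikan} applies
after a truncation. We shall use that \eqref{eq:holder}, with
$f=\one\{g\leq t\}/t$ and an order $\beta>1$, gives
\begin{equation}
P^n(g\leq t)\leq\bigl(te^{nD_\beta}\bigr)^{1-1/\beta}
\label{eq:strong}
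\end{equation}
for every guessing function on $n$ copies. From now on $E_P$ and $E_Q$ refer
to $n$ copies unless stated otherwise.

\begin{theorem}\label{thm:range}
Let $P,Q$ be as in Theorem~\ref{thm:oneshot}, with $D_\alpha<\infty$. If
$\rho<0$, assume also that $D_\beta<\infty$ for some $\beta>\alpha$. Then
\[
-\tfrac12\leq G_n\leq\log n+O(1).
\]
\end{theorem}

\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:oneshot} with additivity. For $\rho=0$,
apply \eqref{eq:holder} to $f=\varepsilon g^{\varepsilon-1}$ with
$\varepsilon=1/(n+1)$. This gives
$-E_P\log g\leq(1+1/n)(nD_1+\log(n+1))$.

For $\rho\neq0$ put $\bar g=\max\{g,e^{-Jn}\}$, with a constant $J$. Then
$E_Q[1/\bar g]\leq1+Jn$, so
$\|\bar g\|_\rho\geq e^{-nD_\alpha}/(1+Jn)$. If $\rho>0$, then
$E_Pg^\rho\geq E_P\bar g^\rho-e^{-\rho Jn}$, and $J=D_\alpha+1$ suffices. If
$\rho<0$, then
\[
E_Pg^\rho-E_P\bar g^\rho=|\rho|\int_0^{e^{-Jn}}t^{\rho-1}P^n(g\leq t)\dd t.
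\]
Since $1-1/\beta>|\rho|$, \eqref{eq:strong} shows that this is bounded in $n$
if $J$ is large. Thus $E_Pg^\rho\leq C(ne^{nD_\alpha})^{|\rho|}$.
\end{IEEEproof}

\section{Commuting States\label{sec:comm}}

The first part of the next theorem is an estimate of the type of Bahadur and
Rao \cite{BR}, included for comparison with the quantum case. The second part
says when \eqref{eq:old} holds for negative moments.

\begin{theorem}\label{thm:classical}
Let $P\neq Q$ be mutually absolutely continuous probability measures with
$D_\alpha<\infty$.
\begin{enumerate}
\item If $D_\beta<\infty$ for some $\beta>\alpha$, then both
$-\log\|r_n\|_\rho$ and $\Gamma_\rho(P^n\|Q^n)$ equal
$nD_\alpha+\frac12\log n+O(1)$.
\item If $\rho<0$, then \eqref{eq:old} holds if and only if
$\int r_1^\rho\dd P<\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\ell_n=\mathrm dP^n/\mathrm dQ^n$ and $Z=\int\ell^\alpha\dd Q$. Let
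$a_k=a_k^{(n)}$ be the probability of $B_k=\{k\leq\alpha\log\ell_n<k+1\}$
under the product measure $Z^{-n}\ell_n^\alpha\dd Q^n$. Then $P^n(B_k)$ is
within a factor $e^{|\rho|}$ of $Z^ne^{k\rho}a_k$. Any guessing function
satisfies $P^n(g\leq t,B_k)\leq e^{(k+1)/\alpha}t$. So, given $B_k$, it is
stochastically larger than $cZ^ne^{-k}a_kU$. Taking moments, or logarithms if
$\rho=0$, we get
\begin{equation}
G_n\leq H_{1+\rho}(a)+C,
\label{eq:entropy}
\end{equation}
where $H$ denotes R\'enyi entropy.

1) Under $Z^{-1}\ell^\alpha\dd Q$ the variable $\log\ell$ is nondegenerate
and has a finite moment generating function near $0$. Hence
$\sum_ka_ke^{|k-m|/\sqrt n}\leq C$ for large $n$, where $m$ is the mean of
$\alpha\log\ell_n$. For $0<\gamma<\min\{1,1+\rho\}$, H\"older's inequality
gives $\sum_ka_k^\gamma\leq Cn^{(1-\gamma)/2}$. Thus
$H_{1+\rho}(a)\leq H_\gamma(a)\leq\frac12\log n+C$. Conversely,
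\eqref{eq:conc} and Lemma~\ref{lem:rank} give
$r_n\leq Cn^{-1/2}Z^n\ell_n^{-\alpha}$, and
$\|Z^n\ell_n^{-\alpha}\|_\rho=e^{-nD_\alpha}$.

2) Put $\gamma=1+\rho<1$ and $\Phi(a)=\sum_ka_k^\gamma$. On
$\{\ell_n\geq t\}$ we have $r_n\leq Q^n(\ell_n\geq t)$, so
\[
E_Pr_n^\rho\geq\int_0^\infty Q^n(\ell_n\geq t)^\gamma\dd t
\geq cZ^{n\gamma}\Phi(a).
\]
The last step uses $Q^n(\ell_n\geq t)\geq Z^ne^{-k-1}a_k$ for
$k-1<\alpha\log t\leq k$. Together with \eqref{eq:entropy}, this shows that
\eqref{eq:old} is equivalent to $\log\Phi(a^{(n)})=o(n)$, and that
$\int r_1^\rho\dd P<\infty$ is equivalent to $\Phi(a^{(1)})<\infty$.

Fix $n$ and an interval $[j,j+1)$ that contains the sum of the last $n-1$
terms of $\alpha\log\ell_n$ with probability $\pi>0$. Then
$a^{(n)}_{k+j}+a^{(n)}_{k+j+1}\geq\pi a^{(1)}_k$. So $\Phi(a^{(1)})=\infty$
implies $\Phi(a^{(n)})=\infty$.

If $\Phi(a^{(1)})<\infty$, write $a^{(1)}=a'+a''$, where $a'$ is the
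restriction to $[-J,J]$ and $\Phi(a'')\leq\delta$. The functional $\Phi$ is
subadditive, and submultiplicative under convolution. The integer part of a
sum of $n$ terms exceeds the sum of their integer parts by one of $n$ values.
Expanding the convolution power, we find
\[
\Phi(a^{(n)})\leq n\Phi\bigl((a'+a'')^{*n}\bigr)\leq n(2Jn+1)(1+\delta)^n.
\]
Since $\delta>0$ is arbitrary, the claim follows.
\end{IEEEproof}

The condition in the second part can fail. For $\alpha>1$ take
$Q(k)\propto e^{-k}k^{-\alpha}$ and $P(k)\propto e^{k/\alpha}Q(k)$ on the
positive integers. Then $D_\alpha<\infty$, but $\Phi(a^{(1)})$ is a multiple
of the harmonic series, so $\|r_n\|_\rho=0$ for all $n$. In particular, the
extra hypothesis in Theorem~\ref{thm:range} cannot simply be dropped.

\section{Noncommuting States\label{sec:noncomm}}

In this section and the next, $p$ and $q$ are positive definite density
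matrices with $pq\neq qp$, and $n$ is large. Equation \eqref{eq:tilt} then
holds with $\Pi=1$, and $\tau$ does not commute with $q$. For matrices,
$\|\cdot\|_a$ is the Schatten norm. We use standard matrix inequalities from
\cite{Bhatia}.

Call a matrix $w\geq0$ \emph{admissible} if $\Tr q_nw\leq1$. For a
measurement $M$ and a matrix $\xi$ write
$E_\xi f=\int f\,\Tr(\xi^*\mathrm dM\,\xi)$. If $f\geq0$ and $E_Qf\leq1$,
then $w=\int f\dd M$ is admissible. As in \cite{BFT}, the operator Jensen
inequality gives
\begin{equation}
E_\xi f^\theta\leq\|w^{\theta/2}\xi\|_2^2\qquad(0<\theta\leq1).
\label{eq:jensen}
\end{equation}

We bound the right-hand side by complex interpolation, in the manner of
Sutter, Berta and Tomamichel \cite{SBT}. The Stein--Hirschman theorem
\cite[Theorem~3.1]{SBT} has the following special case. Let the matrix
function $F$ be bounded and continuous on $0\leq\operatorname{Re}z\leq1$ and
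holomorphic inside. Let $0<\theta<1$ and $a,a'\geq1$ with
$(1-\theta)/a+\theta/a'=1/2$. If $\|F(it)\|_a\leq1$ for all real $t$, then
\begin{equation}
\log\|F(\theta)\|_2\leq\theta\int\beta_\theta(t)\log\|F(1+it)\|_{a'}\dd t,
\label{eq:SH}
\end{equation}
where $\beta_\theta(t)=\sin(\pi\theta)/(2\theta(\cosh\pi t+\cos\pi\theta))$
is a probability density.

\begin{lemma}\label{lem:interp}
Let $\sigma_0$ be a positive definite density matrix that does not commute
with $q$, and let $0<\theta_0<1$. There is a constant $C$ such that
\[
\bigl\|w^{\theta/2}q_n^{\theta/2}\sigma_n^{(1-\theta)/2}\bigr\|_2^2
\leq(C/\sqrt n)^\theta
\]
for all density matrices $\sigma$ in a neighborhood of $\sigma_0$, all
$0<\theta\leq\theta_0$, all $n$ and all admissible $w$.
\end{lemma}

\begin{IEEEproof}
By continuity we may assume $w>0$. Put $a=2/(1-\theta)$, $1/a'=1/2+1/a$ and
$F(z)=w^{z/2}q_n^{z/2}\sigma_n^{1/a}$, so that $\|F(it)\|_a=1$. Write
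$\sigma(t)=q^{it/2}\sigma q^{-it/2}$ and $B=w^{1/2}q_n^{1/2}$, so that
$\|B\|_2\leq1$. By \eqref{eq:SH} and Jensen's inequality,
\[
\|F(\theta)\|_2^{2/\theta}\leq
\int\beta_\theta(t)\,\|B\sigma(t)_n^{1/a}\|_{a'}^2\dd t.
\]
Here $\beta_\theta(t)\leq Ce^{-\pi|t|}$ uniformly in $\theta\leq\theta_0$,
and a shift of $t$ amounts to multiplying $B$ by a unitary. It is therefore
enough to find $\delta>0$ such that, whenever $\|B\|_2\leq1$,
\begin{equation}
\int_0^\delta\|B\sigma(t)_n^{1/a}\|_{a'}^2\dd t\leq C/\sqrt n.
\label{eq:local}
\end{equation}

Since $[\log q,\sigma_0]\neq0$, there are a Hermitian matrix $T$ and
$\delta>0$ such that $m(t)=\Tr\sigma(t)T$ has derivative at least $1$ on
$[0,\delta]$, for all $\sigma$ near $\sigma_0$. Let $S$ be the sum of the $n$
copies of $T$, and put $W_t=\exp(|S-nm(t)|/\sqrt n)$. By H\"older's
inequality,
\[
\|B\sigma(t)_n^{1/a}\|_{a'}\leq\|BW_t^{-1}\|_2\,\|W_t\sigma(t)_n^{1/a}\|_a.
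\]
As $2\leq a\leq2/(1-\theta_0)$, the Araki--Lieb--Thirring inequality and
Hoeffding's lemma give
\[
\|W_t\sigma(t)_n^{1/a}\|_a^a\leq\Tr\sigma(t)_nW_t^a\leq C.
\]
On each eigenspace of $S$, the substitution $v=nm(t)$ shows that
$\int_0^\delta W_t^{-2}\dd t\leq1/\sqrt n$. This proves \eqref{eq:local}.
\end{IEEEproof}

The next lemma converts such bounds into bounds on guessing functions. We
write $\varepsilon=1/\sqrt n$ and $L=-\log g$. The outcome $g=0$ never
occurs, because $q$ is positive definite.

\begin{lemma}\label{lem:blocks}
Fix $0<\theta<1$. Let a matrix $\xi$ and a number $m$, both depending on $n$,
satisfy
\[
\|w^{(\theta+s)/2}\xi\|_2^2\leq Cn^{-(\theta+s)/2}e^{sm}
\]
for $s=\pm\varepsilon$ and all admissible $w$. Then every guessing function
satisfies
\[
E_\xi\bigl[g^{-\theta}e^{\varepsilon|L-m|/2}\bigr]\leq C.
\]
\end{lemma}

\begin{IEEEproof}
Let $B_j=\{j\leq\varepsilon(L-m)<j+1\}$. For $0<x<y$, comparison with $U$
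gives
\[
E_Q\bigl[1/\max\{g,x\};\,g\leq y\bigr]\leq1+\log(y/x).
\]
Hence $f=g^{-1}\one_{B_j}/(2\sqrt n)$ has $E_Qf\leq1$. By \eqref{eq:jensen},
$E_\xi[g^{-\theta}e^{s(L-m)};B_j]\leq C$ for both signs of $s$. Thus
$E_\xi[g^{-\theta};B_j]\leq Ce^{-|j|}$. Multiply by $e^{(|j|+1)/2}$ and sum
over $j$.
\end{IEEEproof}

\begin{proposition}\label{prop:small}
If $-1<\rho<1$, then $G_n=O(1)$. If $0<\rho<1$, there is moreover a number
$m$, depending on $n$, such that every guessing function satisfies
\begin{equation}
E_P\bigl[g^\rho e^{-\varepsilon|L-m|/2}\bigr]\geq ce^{-n\rho D_\alpha}.
\label{eq:localized}
\end{equation}
\end{proposition}

\begin{IEEEproof}
By Theorem~\ref{thm:oneshot} we only need upper bounds on $G_n$. The function
$\Lambda(\theta)=\theta D_{1/(1-\theta)}$ is smooth on $(-1,1)$, with
$\Lambda(0)=0$ and $\Lambda'(0)=D_1$. The tilted density depends continuously
on the order. So \eqref{eq:tilt} and Lemma~\ref{lem:interp} give
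\begin{equation}
\Tr p_nw^\theta\leq e^{n\Lambda(\theta)}(C/\sqrt n)^\theta
\label{eq:neg}
\end{equation}
for admissible $w$, uniformly over positive $\theta$ near any given point of
$[0,1)$.

\emph{Case $\rho<0$.} Put $\theta=-\rho$. By \eqref{eq:neg} and Taylor's
formula, Lemma~\ref{lem:blocks} applies to
$\xi=e^{-n\Lambda(\theta)/2}p_n^{1/2}$ and $m=n\Lambda'(\theta)$. It gives
$E_Pg^{-\theta}\leq Ce^{n\theta D_\alpha}$, as required.

\emph{Case $\rho=0$.} If $f>0$ and $E_Qf\leq1$, combine
$E_P\log f\leq\theta^{-1}\log E_Pf^\theta$ with \eqref{eq:jensen} and
\eqref{eq:neg}, and let $\theta\downarrow0$. This gives
\[
E_P\log f\leq nD_1+\log\varepsilon+C.
\]
Put $\Delta=L-nD_1$ and $f=\frac\varepsilon2e^{L-\varepsilon|\Delta|}$. This
function is nondecreasing in $L$, so comparison with $U$ gives $E_Qf\leq1$.
Therefore $E_P\Delta\leq C+\varepsilon E_P|\Delta|$, that is,
\[
(1+\varepsilon)E_P\Delta\leq C+2\varepsilon E_P\Delta_+.
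\]
By \eqref{eq:strong},
$P^n(\Delta\geq x)\leq e^{n\Lambda(\varepsilon)-\varepsilon(nD_1+x)}
\leq Ce^{-\varepsilon x}$. So these expectations are finite,
$\varepsilon E_P\Delta_+\leq C$, and $E_P\Delta\leq C$.

\emph{Case $\rho>0$.} Let $R$ refer to $n$ copies, and put $m=-E\log R$ and
$\varphi_s(v)=\exp(sv/2-(v-m)^2/n)$. Summing over eigenvalues, define
\[
T_s=\sum_{x,y}\varphi_s\bigl(\log(y/x)\bigr)\one\{q_n=x\}\one\{\tau_n=y\}.
\]
The matrix
\[
\xi=q_n^{(\rho+s)/2}\,T_s\,\tau_n^{(1-\rho-s)/2}
\]
does not depend on $s$. Since $\varphi_s$ is a Gaussian function, Fourier
inversion gives $T_s=\int\hat\varphi_s(t)q_n^{-it}\tau_n^{it}\dd t$ with
\[
\int|\hat\varphi_s(t)|\dd t=\max\varphi_s=e^{sm/2+ns^2/16}.
\]
Conjugation by $q_n^{it}$ preserves admissibility. So the triangle inequality
and Lemma~\ref{lem:interp} show that $\xi$ satisfies the hypothesis of
Lemma~\ref{lem:blocks} with $\theta=\rho$.

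Put $\eta=q_n^{-\rho/2}\tau_n^{(1+\rho)/2}$, so that
$\eta\eta^*=e^{n\rho D_\alpha}p_n$. By Jensen's inequality,
\[
\Tr\eta^*\xi=E\varphi_0(-\log R)\geq e^{-\operatorname{Var}(\log R)/n}=c.
\]
For $f=g^\rho e^{-\varepsilon|L-m|/2}$, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:blocks} now give
\[
|\Tr\eta^*\xi|^2\leq E_\eta f\cdot E_\xi[1/f]\leq Ce^{n\rho D_\alpha}E_Pf.
\]
This is \eqref{eq:localized}, and it implies $G_n\leq C$.
\end{IEEEproof}

\begin{proposition}\label{prop:large}
If $\rho>1$, then $G_n=\frac{\rho-1}{2\rho}\log n+O(1)$.
\end{proposition}

\begin{IEEEproof}
We use Lemma~\ref{lem:dual} in both directions. First let $u$ be given by
Lemma~\ref{lem:construct} for $(Q^n,P^n)$ and the order $1/\rho$. The
corresponding one-copy variable $R$ is nondegenerate. Otherwise the tilted
density would be proportional to $p$, and $q$ would commute with $p$. So
\eqref{eq:conc} gives
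$E[R^{-1/\rho};4R\geq t]\leq Cn^{-1/2}t^{-1/\rho}$ on $n$ copies. By
\eqref{eq:tail} and \eqref{eq:skew}, $b_u\leq Cn^{-1/2}e^{-nD_\alpha}$. Also
$\int_0^1b_u\dd t/t=\rho E_Qu^{1/\rho}\leq Ce^{-nD_\alpha}$. Hence
\[
\int_0^1b_u^\rho\,\frac{\mathrm dt}t\leq Cn^{-(\rho-1)/2}e^{-n\rho D_\alpha}.
\]

Conversely, let $u$ be any guessing function for $(Q^n,P^n)$. Apply
\eqref{eq:localized} to this pair with order $1/\rho$. With
$k(t)=e^{-\varepsilon|\log t+m|/2}$ and $f(t)=t^{1/\rho}k(t)$, it reads
$E_Qf(u)\geq ce^{-nD_\alpha}$. Since $f(0+)=0$ and $|f'(t)|\leq2f(t)/t$,
H\"older's inequality gives
\begin{align*}
ce^{-nD_\alpha}&\leq2\int_0^1b_uk\,\frac{\mathrm dt}t\\
&\leq Cn^{(\rho-1)/(2\rho)}
\Bigl(\int_0^1b_u^\rho\,\frac{\mathrm dt}t\Bigr)^{1/\rho}.
\end{align*}
The two bounds match.
\end{IEEEproof}

\section{The First Moment\label{sec:first}}

The order $\rho=1$ is special because $D_{1/2}$ is attained on a single copy,
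by the measurement of Fuchs and Caves \cite{FC}. We shall construct a second,
collective measurement that attains it up to a bounded error, but at a
different typical likelihood ratio. Dividing the copies between the two at
random spreads the log-likelihood ratio over a range of order $n$ instead of
$\sqrt n$.

For a measurement with outcome probabilities $P(i)$ and $Q(i)$, the measure
$\mu$ of Lemma~\ref{lem:rank} puts mass $\sqrt{P(i)Q(i)}$ at
$\frac12\log(P(i)/Q(i))$. We call it the \emph{profile} of the measurement.
Measuring separate systems convolves profiles. Choosing a measurement at
random and recording the choice averages them.

Here $A=q^{1/2}pq^{1/2}$, $A^{1/2}=Z\tau$ and $Z^2=e^{-D_{1/2}}$. The
Fuchs--Caves measurement is the spectral measurement of
$K=q^{-1/2}A^{1/2}q^{-1/2}$. Since $p=KqK$, its profile satisfies
\begin{equation}
\int e^{sv}\dd\mu(v)=\Tr qK^{1+s}.
\label{eq:FC}
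\end{equation}
This also holds for positive definite matrices that are not normalized. For
our pair, $\nu=\mu/Z$ is a nondegenerate probability measure with mean
\[
m_0=\log Z+\Tr\bigl[q\,\phi(q^{-1/2}\tau q^{-1/2})\bigr],
\]
where $\phi(x)=x\log x$. Put also
\[
m_1=\log Z+\Tr\tau(\log\tau-\log q).
\]
The two traces are the Belavkin--Staszewski relative entropy and the ordinary
relative entropy of $\tau$ from $q$. For noncommuting positive definite
matrices the former is strictly larger \cite[Theorem~4.3]{HM}. Hence
$m_0>m_1$.

\begin{lemma}\label{lem:second}
For $1\leq k\leq n$ there is a measurement on $k$ copies whose profile
$\mu_k$ satisfies
\[
\int e^{|v-km_1|/\sqrt n}\dd\mu_k(v)\leq CZ^k,
\]
with $C$ independent of $k$ and $n$.
\end{lemma}

\begin{IEEEproof}
Put $d=\Tr\tau\log q$, $x_j=e^{kd+j\sqrt n}$ and
$\Pi_j=\one\{x_j\leq q_k<x_{j+1}\}$. Measure $j$, and then perform the
Fuchs--Caves measurement of $(\Pi_jp_k\Pi_j,\Pi_jq_k)$ on the range of
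$\Pi_j$. On this range let
\[
\tilde A_j=\Pi_jA^{\otimes k}\Pi_j,\qquad
K_j=q_k^{-1/2}\tilde A_j^{1/2}q_k^{-1/2}.
\]
The matrix $B_j=K_j^{1/2}q_kK_j^{1/2}$ has the same eigenvalues as
$\tilde A_j^{1/2}$, and $x_jK_j\leq B_j\leq x_{j+1}K_j$.

Let $s=\pm1/\sqrt n$ and $\gamma=(1+s)/2\in[1/4,3/4]$. Operator monotonicity
gives $K_j^s\leq e\,x_j^{-s}B_j^s$, so
\[
\Tr q_kK_j^{1+s}=\Tr B_jK_j^s\leq e\,x_j^{-s}\Tr\tilde A_j^\gamma.
\]
Let $\pi_j$ be the probability of $\Pi_j$ in the state
$(A^\gamma/\Tr A^\gamma)^{\otimes k}$. Write
$A^{1/2}=A^{\gamma/2}A^{(1-\gamma)/2}$ and apply H\"older's inequality with
exponents $2$ and $2\gamma/(1-\gamma)$. This gives
\[
\Tr\tilde A_j^\gamma=\|\Pi_j(A^{\otimes k})^{1/2}\|_{2\gamma}^{2\gamma}
\leq(\Tr A^\gamma)^k\pi_j^\gamma.
\]
In that state $\log q_k$ has mean $kd+O(\sqrt n)$, so
$\pi_j\leq Ce^{-cj^2}$ by Hoeffding's inequality. Summing over $j$ and using
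\eqref{eq:FC}, we get
\[
\int e^{sv}\dd\mu_k(v)\leq Ce^{-skd}\bigl(Z^{1+s}\Tr\tau^{1+s}\bigr)^k.
\]
Since $\log\Tr\tau^{1+s}=s\Tr\tau\log\tau+O(s^2)$ and $ks^2\leq1$, this is at
most $CZ^ke^{skm_1}$. Divide by $e^{skm_1}$ and add the bounds for the two
signs of $s$.
\end{IEEEproof}

\begin{proposition}\label{prop:one}
If $\rho=1$, then $G_n=\log n+O(1)$.
\end{proposition}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:range}. For $n/2\leq l\leq n$ we have
\[
\nu^{*l}[x,x+1]\leq Cn^{-1/2}e^{-|x-lm_0|/\sqrt n}.
\]
To see this, split the sum into two halves. If it lies in $[x,x+1]$, one half
deviates from its mean by at least $(|x-lm_0|-1)/2$. Apply Hoeffding's
inequality to that half and \eqref{eq:conc} to the other.

For $1\leq k\leq n/2$, measure $k$ copies as in Lemma~\ref{lem:second} and
apply the Fuchs--Caves measurement to each remaining copy. The profile is
$Z^{n-k}\mu_k*\nu^{*(n-k)}$. Its total mass is at most $CZ^n$, and its mass
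on $[x,x+1]$ is at most
\[
CZ^nn^{-1/2}\exp\bigl(-|x-nm_0+k(m_0-m_1)|/\sqrt n\bigr).
\]
As $m_0\neq m_1$, these bounds sum over $k$ to at most $CZ^n$, for every $x$.
Now choose $k$ uniformly at random. The resulting profile $\mu$ has
$\mu(\mathbb R)\leq CZ^n$ and $\mu[x,x+1]\leq CZ^n/n$. By
Lemma~\ref{lem:rank}, the ranking function of the outcome satisfies
\[
E_Pr\leq\frac{CZ^n}n\,\mu(\mathbb R)\leq\frac Cn\,e^{-nD_{1/2}}.
\]
Thus $G_n\geq\log n-C$.
\end{IEEEproof}

For commuting matrices, only the diagonal of a measurement in a common
eigenbasis matters, so Theorem~\ref{thm:classical} applies to them. Together
with Propositions~\ref{prop:small}, \ref{prop:large} and~\ref{prop:one}, it
proves the following theorem.

\begin{theorem}\label{thm:main}
Let $P\neq Q$ be states on a finite-dimensional Hilbert space with positive
definite densities $p,q$. For every $\rho>-1$ and $\alpha=1/(1+\rho)$,
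\[
\Gamma_\rho(P^n\|Q^n)=nD_\alpha(P\|Q)+\kappa\log n+O(1),
\]
where
\[
\kappa=\begin{cases}
1/2&\text{if }pq=qp,\\
0&\text{if }pq\neq qp\text{ and }\rho<1,\\
1&\text{if }pq\neq qp\text{ and }\rho=1,\\
(\rho-1)/(2\rho)&\text{if }pq\neq qp\text{ and }\rho>1.
\end{cases}
\]
\end{theorem}

\section{Discussion}

For distinct positive definite matrices that commute, the bound
$e^{-nD_\alpha}$ of van Erven and Harremo\"es overestimates the optimal
guessing moment by a factor of order $\sqrt n$. For noncommuting ones and
$\rho<1$, the same expression is correct up to a constant factor. The bounded
term in Theorem~\ref{thm:main} depends on the states and on $\rho$, and we
have not identified it. The theorem also leaves out singular density matrices
and noncommuting states in infinite dimension, for which
Theorems~\ref{thm:oneshot} and~\ref{thm:range} are all that we prove.

The constant $1/2$ in Theorem~\ref{thm:oneshot} has not been optimized. For
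probability measures no loss is needed \cite{EH}. We do not know whether
$\Gamma_\rho\geq D_\alpha$ holds for all quantum states and all $\rho>-1$.

\end{document}
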